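# A Square-Root Gap in the Depth of Length-Invariant Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

ALTA (Shaw et al., 2025) expresses length-invariant algorithms as finite programs for Universal Transformers, but its programs for parity and addition run for a linear number of layers. The known logarithmic-depth constructions instead need a growing number of bits per position. We determine how many layers a finite program needs if it must tolerate a small relative error in its attention sums.

Every regular language needs either $O(1)$ layers or $\sqrt n$ layers, up to logarithmic factors. The first case is exactly two-variable first-order logic. The gap below $\sqrt n$ also holds for every language, regular or not, that has a neutral symbol such as whitespace. For programs that do not count, we prove an exact trichotomy: $\Theta(1)$, $\Theta(\sqrt n)$ or $\Theta(n)$.

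The gap follows from an unconditional inequality between depth, precision and the sharpness of attention, which holds for arbitrary weights and MLPs. The inequality also shows that, with $B\le\log n$ bits per position and any absolute positional encoding, the optimal depth for parity and addition is $\sqrt{n/2^B}$, up to logarithmic factors.

## 1 Introduction

Can a Transformer run an algorithm that is both fast and correct at every input length? Existing results point in two directions.

Transformers can simulate any finite automaton on $n$ tokens in $O(\log n)$ layers (Liu et al., 2023), even with shared weights (Merrill & Sabharwal, 2025) or low-precision arithmetic (Brösamle & Eckstein, 2026). These constructions store $\Omega(\log n)$ bits at every position. In contrast, Shaw et al. (2025) used the ALTA language to write programs for parity and addition with finitely many states and rules, and these take a linear number of layers. They also observed that end-to-end training on parity behaves like a fast algorithm that does not generalize. It has not been known whether a fast length-invariant program exists.

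Existing lower bounds do not reach this question. Logical characterizations (Yang et al., 2025; 2026; Li & Cotterell, 2026) concern a fixed number of layers. Sensitivity bounds (Hahn, 2020; Hahn & Rofin, 2024) lose a multiplicative factor per layer, so they say nothing beyond logarithmic depth. Counting the bits that must cross a cut also fails, because a regular language needs only a constant number. Svete et al. (2026) characterize padded, looped Transformers with $\Omega(\log n)$ bits per position, and leave the regime below that open.

We answer the question for *numerically stable* models, whose output survives a small relative error in each attention sum. Call a language *shallow* if it can be defined with letter tests, Boolean connectives, and the operators "at the previous position", "at the next position", "at some earlier position" and "at some later position". Table 1 gives the classification.

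| Regular language | Example | Programs that do not count | All stable programs |
|---|---|---|---|
| shallow | some $a$ precedes some $b$ | $\Theta(1)$ | $\Theta(1)$ |
| star-free, not shallow | carry propagation | $\Theta(\sqrt n)$ | $\tilde\Theta(\sqrt n)$ |
| not star-free | parity, products in $S_5$ | $\Theta(n)$ | $\tilde\Theta(\sqrt n)$ |

*Table 1: Optimal number of layers for length-invariant programs. The tilde hides logarithmic factors.*

Our contributions are the following:

- We classify all regular languages as in Table 1. We also show that there is no complexity between constant and $\tilde\Theta(\sqrt n)$ for arbitrary languages with a neutral symbol. (Section 3.1)
- We prove a trade-off between depth, precision and attention for general Transformers, and a bound on average sensitivity that is quadratic in depth. (Section 3.2)
- We give a length-invariant parity program with $O(\sqrt n)$ layers. We show that the linear-depth program of Shaw et al. is optimal without numerical variables. (Section 4)

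## 2 Proposed Framework

### 2.1 Overview

We use a deliberately permissive model, which strengthens the lower bounds. An input is a word between the markers START and END, and $n\ge2$ bounds the total number of positions.

A *network* has a set $Z$ of states, a window radius $w\ge0$, and $L\ge1$ layers. The initial state of a position depends on its symbol. In a network *with absolute positions* it may also depend on the position and the input length. Otherwise the network is *position-free*.

In each layer, position $i$ receives $H\ge1$ sums of the form

$$S_i=\sum_j s_{j-i}(z_i,z_j),\qquad s_\delta:Z\times Z\to[0,\infty).$$

The kernel $s_\delta$ equals a fixed kernel $s_{\rm left}$ for all $\delta<-w$, and a fixed kernel $s_{\rm right}$ for all $\delta>w$. The positions with $|j-i|\le w$ form the *window* of $i$. The new state of $i$ is any function of $z_i$ and the $H$ sums. Layers may differ, and we assume only that all maps are measurable. The answer is read from the final state at END, or from every position for a sequence-to-sequence task.

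A softmax head with $d$-dimensional values consists of $2d+1$ such sums: its denominator, and the positive and negative parts of each coordinate of its numerator. The model covers causal masks, sliding windows, and the relative biases of Raffel et al. (2020) that ALTA uses. Division, residual connections, normalization and the MLP all belong to the update function.

### 2.2 Execution

Let $0<\epsilon\le1$. In an *$\epsilon$-run*, each sum is multiplied by an arbitrary factor in $[1-\epsilon,1+\epsilon]$, which may differ across positions, sums and layers. This is the standard worst-case error model for floating-point sums of nonnegative terms (Higham, 2002). A network *$\epsilon$-computes* a function if every $\epsilon$-run gives the correct answer.

Because the error is relative, a network can still tell a zero sum from a tiny positive one. It can therefore detect a single token among $n$.

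### 2.3 Programs

A *length-invariant program*, or simply a *program*, is a position-free network with finite $Z$ that repeats one layer. It halts when END enters an accepting or rejecting state, which END then never leaves. The program is *stable* if, for some fixed $\epsilon$, every $\epsilon$-run on every input halts with the correct answer. We write $L(n)$ for the worst-case number of layers.

ALTA programs without absolute positions have this form. As in the ALTA interpreter, masks are exact. We allow the one-sided masks "all earlier positions" and "all later positions".

A program is *Boolean* if its update depends only on:

- the states in the window, and
- the number of occurrences of each state on each side of the window, capped at a constant $\theta\ge1$.

These are the programs that do not count. They include all ALTA programs of the above form with only categorical variables, with $\theta=2$.

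### 2.4 Load

The following quantity measures how many different keys a kernel can single out. It is a sequential version of the total sensitivity of Langberg & Schulman (2010).

**Definition 1 (load).** With the convention $0/0=0$, the load of a kernel $s$ is

$$\sup_{z_1,\dots,z_n\in Z}\ \sum_{j=1}^n\ \sup_{u\in Z}\ \frac{s(u,z_j)}{s(u,z_1)+\dots+s(u,z_j)}.$$

The load $\kappa$ of a network is the maximum of $1+\ln n$ and the loads of all its kernels $s_{\rm left}$ and $s_{\rm right}$.

**Proposition 1.**

(a) If $s(u,z)$ depends on $z$ only through a function with $q$ values, then its load is at most $q(1+\ln n)$.

(b) Let $s(u,z)=e^{\ell(u,z)}v(z)$ with $v\ge0$. Suppose that, for each $u$, the logits $\ell(u,\cdot)$ lie in an interval of length $\Lambda$, and that the nonzero values of $v$ lie within a factor $2^p$ of each other. Then the load is at most $e^\Lambda(1+p+\ln n)$.

*Proof.* In (a), the $r$th occurrence of a value contributes at most $1/r$. In (b), let $V_j=v(z_1)+\dots+v(z_j)$. Term $j$ is at most $e^\Lambda v(z_j)/V_j$. After the first nonzero term, $v(z_j)/V_j\le\ln(V_j/V_{j-1})$, and these logarithms sum to at most $\ln(2^pn)$. ∎

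In particular, every program has load $O(\log n)$.

## 3 Expressibility and Depth

We summarize the results here. Formal statements and proofs are in Appendix A, and the programs are in Appendix B.

### 3.1 Length-Invariant Programs

A letter is *neutral* for a language if inserting or deleting it never changes membership.

**Theorem 1 (Informal).** *Shallow languages have stable programs with $O(1)$ layers, and all regular languages have stable programs with $O(\sqrt n)$ layers. If a language is not shallow, and is either regular or has a neutral letter, then every stable program for it needs $\tilde\Omega(\sqrt n)$ layers.*

For these languages, allowing $\log n$ loops, or even $n^{0.49}$ loops, therefore adds nothing to a constant number.

**Theorem 2 (Informal).** *For Boolean programs, a regular language needs $\Theta(1)$ layers if it is shallow, $\Theta(\sqrt n)$ if it is star-free but not shallow, and $\Theta(n)$ otherwise.*

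The closest earlier gap theorem we know is due to Modanese (2019). It shows that cellular automata deciding by unanimity gain nothing from $o(\sqrt n)$ steps. Cells in that model have no long-range communication.

Our upper bounds balance local work against broadcasts, as in algorithms for processor arrays with a bus (Stout, 1983; Bokhari, 1984). Unlike those processors, our positions have neither addresses nor counters. Aaronson et al. (2019) found the rates $1$, $\sqrt n$ and $n$ for the quantum query complexity of regular languages, with different boundaries. Our neutral-letter statement is a collapse of the kind studied by Barrington et al. (2005).

### 3.2 General Transformers

Define

$$\Phi=(wL+1)\,L\,H\,\kappa\,\epsilon^{-2}\log^2n. \tag{1}$$

**Theorem 3 (Informal).** *A position-free network that $\epsilon$-computes a language as in the lower bound of Theorem 1 has $\Phi=\Omega(n)$. Absolute positions do not help for languages with a neutral letter, or for addition. Every Boolean function that a network $\epsilon$-computes has average sensitivity $O(\Phi)$.*

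This theorem allows real-valued states, unshared weights, and a different network for each $n$. It is tight in the load as well as in the depth.

**Theorem 4 (Informal).** *With $B\le\log n$ bits per position and arbitrary absolute positions, the optimal depth of a stable network for parity or addition is $\sqrt{n/2^B}$, up to logarithmic factors.*

**Proof idea.** We choose the rounding errors by replacing each sum with the randomized estimate of Cohen (1997), which depends only on a few extremal keys. A small load implies that few positions are extremal for *any* query. Changes elsewhere leave the estimates exactly unchanged, so later layers have no small difference to amplify. The number of influential locations therefore adds across layers instead of multiplying.

To handle nonregular languages, we also prove a combinatorial result. If a word of length $m$ has only $o(m)$ disjoint sets of letters whose deletion changes membership, then the language is regular.

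## 4 Tasks and Analysis

### 4.1 Parity

The *Sequential (Relative)* program of Shaw et al. is Boolean, so its linear depth is optimal in that class by Theorem 2. One approximate average suffices to reach $O(\sqrt n)$ layers. Our program uses it to cut the input into blocks of growing length, processes the blocks in parallel, and then combines them. By Theorem 1, numerical variables give essentially no further stable speedup.

Exact arithmetic permits constant depth (Chiang & Cholak, 2022). Theorem 3 quantifies what any fast solution requires. Consider a causal softmax Transformer without local heads ($w=0$), with $H$ and $p$ polylogarithmic and logit range $\Lambda$. If it $\epsilon$-computes parity, then

$$\ln L+\Lambda+2\ln(1/\epsilon)\ \ge\ \ln n-O(\log\log n).$$

This holds whatever its MLPs and absolute positional encodings are.

### 4.2 Addition

We consider the favorable format in which position $i$ holds the $i$th decimal digit of both operands, least significant first, and must output the $i$th digit of the sum. Only the carries remain to be computed.

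A Boolean program does this in $O(\sqrt n)$ layers, and every stable program needs $\tilde\Omega(\sqrt n)$. Addition has constant-depth Boolean circuits, while the word problem of $S_5$ is $\mathsf{NC}^1$-complete. For stable programs the two have the same complexity, up to logarithmic factors.

### 4.3 Parsing

Balanced brackets, and any other nonregular syntax that ignores whitespace, need $\tilde\Omega(\sqrt n)$ layers for infinitely many $n$. Bounding the nesting depth does not remove the obstacle. Even $(ab)^*$ with an added neutral letter is not shallow.

## 5 Discussion

**Limitations.** Stability is a worst-case requirement. Our lower bounds for general networks do not cover models that rely on exact accumulation or on one particular rounding rule, or that tolerate only independent random noise. The bounds are asymptotic, and they become trivial when the load approaches $n$, as Theorem 4 shows they must. The upper and lower bounds in Theorem 1 differ by a factor of $\log^{3/2}n$. Our results concern which programs exist, and not which ones training finds.

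**Opportunities.** Inequality $\Phi=\Omega(n)$ lists the ways to avoid polynomial depth: wider windows, more heads, more precise sums, or attention of high load. Attention to the nearest matching token has high load, and it recognizes all star-free languages in constant depth (Yang et al., 2024). The $O(\sqrt n)$ programs could also serve as targets for trace supervision, since their traces are much shorter than those of sequential programs.

## A Theoretical Analysis of Depth

### A.1 Background

We ignore the empty word, which a program can detect directly. For a regular language $K$ with syntactic semigroup $M$, fix $\omega\ge1$ such that $x^\omega$ is idempotent for all $x\in M$. We use two classical results.

**Fact 1** (Etessami et al., 2002; Thérien & Wilke, 1998; Almeida, 1996). The shallow languages are those definable in $\mathrm{FO}^2[<,+1]$. A regular language is shallow if and only if

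$$(xyz)^\omega\,y\,(xyz)^\omega=(xyz)^\omega$$

for every idempotent $h\in M$ and all $x,y,z\in hMh$.

**Fact 2** (Schützenberger, 1965; McNaughton & Papert, 1971; Kamp, 1968). For a regular language, the following are equivalent:

- it is star-free;
- $x^{\omega+1}=x^\omega$ for all $x\in M$;
- it is defined by a formula built from letter tests, Boolean connectives and the strict *since* operator, evaluated at the last letter.

### A.2 Main Theorems

**Theorem 1 (Formal).** *Let $K$ be a language.*

*(a) If $K$ is shallow, a stable Boolean program recognizes it in $O(1)$ layers.*

*(b) If $K$ is regular, a stable program recognizes it in $O(\sqrt n)$ layers.*

*(c) If $K$ is regular and not shallow, every stable program for it has $L(n)\ge c\sqrt n/\log^{3/2}n$ for some $c>0$ and all large $n$.*

*(d) If $K$ has a neutral letter and is not shallow, the same bound holds for infinitely many $n$.*

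**Theorem 2 (Formal).** *For regular $K$, the optimal $L(n)$ over Boolean programs is $\Theta(1)$ if $K$ is shallow, $\Theta(\sqrt n)$ if $K$ is star-free and not shallow, and $\Theta(n)$ if $K$ is not star-free.*

**Theorem 3 (Formal).** *Let $\Phi$ be as in (1).*

*(a) Let $K$ be regular and not shallow. There is $c_K>0$ such that every position-free network that $\epsilon$-computes $K$ on all inputs with at most $n$ positions has $\Phi\ge c_Kn$. If $K$ has a neutral letter, this also holds with absolute positions. The same bound holds for addition with absolute positions.*

*(b) Let $K$ have a neutral letter. Suppose that for every $n$ some network with absolute positions $\epsilon$-computes $K$ on all inputs with at most $n$ positions. All parameters may depend on $n$, with $wL$ nondecreasing. If $\Phi=o(n)$, then $K$ is shallow.*

*(c) If a network with absolute positions $\epsilon$-computes $f:\{0,1\}^{n-2}\to\{0,1\}$, then $\sum_i\Pr_x[f(x)\ne f(x^{\oplus i})]=O(\Phi)$, where $x$ is uniform and $x^{\oplus i}$ is $x$ with bit $i$ flipped.*

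**Theorem 4 (Formal).** *Consider addition, or a regular language that has a neutral letter and is not shallow. Fix $w=1$, $\epsilon=1/25$ and large enough constants $H$ and $B_0$. For $B_0\le B\le\log_2n$, the least depth of a network with absolute positions and at most $2^B$ states that $\epsilon$-computes the task on all inputs with at most $n$ positions lies between*

$$\Omega\!\left(\sqrt{n/2^B}\,/\log^{3/2}n\right)\quad\text{and}\quad O\!\left(\sqrt{nB/2^B}+\log n\right).$$

### A.3 Templates and Hybrids

**Definition 2 (template).** A template is an expression $F_0A_1F_1\cdots A_rF_r$. Each $F_i$ is a fixed word of length at least $2wL$. Each *segment* $A_i$ has two versions, numbered $0$ and $1$, which are possibly empty words. The segments are partitioned into $m\le n$ *groups*. The template is *aligned* if the two versions of every segment have equal length.

For $\sigma\in\{0,1\}^m$, the input $x(\sigma)$ uses version $\sigma_j$ for every segment in group $j$. A *hybrid* at $(\sigma,j)$ follows $\sigma$ outside group $j$, and chooses the version of each segment of group $j$ freely. The pair $(\sigma,j)$ is *sensitive* for $f$ if some hybrid $y$ at $(\sigma,j)$ has $f(y)\ne f(x(\sigma))$.

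**Lemma 1.** *Suppose all hybrids of a template have at most $n$ positions, and a network $\epsilon$-computes $f$ on them, with the answer at END. Suppose the network is position-free or the template is aligned. Then, for uniform $\sigma$,*

$$\mathbb E_\sigma\,\#\{j:(\sigma,j)\text{ is sensitive}\}\ \le\ N:=C\,LH\kappa\,\epsilon^{-2}\log^2n,$$

*where $C$ is an absolute constant. For a Boolean program that halts within $L$ layers, the bound holds with $N=4\theta|Z|L$.*

*Proof.* We first treat networks. We may assume $L,H\le n$, since otherwise $N\ge m$.

Give a *slot* to each marker, each letter of a fixed word, and each letter of each version of a segment. Order the slots from left to right, with version $0$ of a segment before version $1$. Every hybrid occupies a subset of the slots.

For a segment $A$, let $C_t(A)$ consist of the slots of both its versions and the $wt$ nearest fixed slots on each side. The *cone* of a group is the union of $C_L(A)$ over its segments. Cones of different groups are disjoint, and none contains END.

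**Step 1: a random run.** Let $k=\lceil64\epsilon^{-2}\ln n\rceil$. For each layer, each sum, each repetition $r\le k$ and each slot $a$, draw an independent exponential variable $E^r_a$ of rate one. The same variables are used for all inputs.

In the *sampled run*, each sum $S=\sum_as_a$ over the occupied slots is replaced by

$$\hat S=\frac{k}{\mu_1+\dots+\mu_k},\qquad \mu_r=\min_a\frac{E^r_a}{s_a}.$$

Here $E/0=\infty$, so $\hat S=0$ when $S=0$.

Condition on the earlier layers, and let $S>0$. The $\mu_r$ are independent exponentials of rate $S$. Hence $\hat S=S/G$, where $G$ is the mean of $k$ exponentials of rate one. The Chernoff bound gives

$$\Pr\big[|G-1|>\epsilon/2\big]\le2e^{-k\epsilon^2/16}\le2n^{-4}.$$

Outside this event, $\hat S/S\in[1-\epsilon,1+\epsilon]$. A run has at most $nLH\le n^3$ sums. So on each fixed input, the sampled run is an $\epsilon$-run, and hence correct, with probability at least $1-2/n$.

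**Step 2: there are few records.** Fix $\sigma$ and a layer. Let $U(\sigma)$ be the set of states entering that layer in the sampled runs on $x(\sigma)$ and on the $m$ inputs $x(\sigma^{\oplus j})$. Then $|U(\sigma)|\le2n^2$.

Fix also a sum and a repetition, and let $z_a$ be the state of slot $a$ entering the layer in the run on $x(\sigma)$. Call $a$ a *left record* if, for some $u\in U(\sigma)$, the ratio $E_a/s_{\rm left}(u,z_a)$ is finite and smaller than the ratio of every earlier occupied slot. Define *right records* symmetrically, using $s_{\rm right}$ and later slots.

The states $z_a$ and the set $U(\sigma)$ depend only on the variables of earlier layers, so we condition on those. Let $\lambda_a$ be the term of slot $a$ in Definition 1. If $\lambda_a=0$, then $a$ is not a left record. Otherwise, given $E_a=\tau$, the probability that a fixed $u$ with $s_{\rm left}(u,z_a)>0$ makes $a$ a left record is

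$$\exp\Big(-\tau\sum_{a'<a}\frac{s_{\rm left}(u,z_{a'})}{s_{\rm left}(u,z_a)}\Big)\le e^{-\tau(1/\lambda_a-1)}.$$

Take a union bound over $u$ and integrate against the density $e^{-\tau}$:

$$\Pr[a\text{ is a left record}]\le\int_0^\infty\min\{1,\,2n^2e^{-\tau/\lambda_a}\}\,d\tau=\lambda_a\big(1+\ln(2n^2)\big).$$

Since $\sum_a\lambda_a\le\kappa$, the expected number of records over both sides and all layers, sums and repetitions is at most

$$R=2LHk\kappa\big(1+\ln(2n^2)\big).$$

Call group $j$ *exposed at $\sigma$* if its cone contains a record of the run on $x(\sigma)$. Cones are disjoint, so at most $R$ groups are exposed in expectation.

**Step 3: splicing.** Let $x=x(\sigma)$ and $x'=x(\sigma^{\oplus j})$, and let $y$ be a hybrid at $(\sigma,j)$. For a segment $A$ of group $j$, let $x^A\in\{x,x'\}$ be the input that uses the same version of $A$ as $y$.

Suppose $j$ is exposed at neither $\sigma$ nor $\sigma^{\oplus j}$. With $A$ ranging over group $j$, we claim that after $t$ layers of the sampled runs:

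1. every occupied slot outside all the sets $C_t(A)$ has the same state in $x$, $x'$ and $y$;
2. every slot of $y$ in $C_t(A)$ has the same state as in $x^A$.

This holds for $t=0$, because the network is position-free or the template is aligned. Assume it holds for $t-1$.

*Terms outside the window.* Fix a sum and a repetition of layer $t$, and an initial interval $P$ of the slot order. Let $u$ be a state entering layer $t$ in $x$ or $x'$, so that $u\in U(\sigma)\cap U(\sigma^{\oplus j})$. Let $\mu$ be the minimum of $E_a/s_{\rm left}(u,z_a)$ over the occupied slots of $P$ outside the cone of $j$. By claim 1, $\mu$ is the same for all three inputs.

Now consider the minimum over all occupied slots of $P$ in $x$. If it is finite, its leftmost minimizer is a left record, and so lies outside the cone. The minimum therefore equals $\mu$, and this is also true if it is infinite. The same holds in $x'$. Every slot of $y$ has the state it has in $x$ or in $x'$, so the minimum in $y$ equals $\mu$ too. The symmetric statement holds for final intervals and $s_{\rm right}$.

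*Terms inside the window.* Consider a slot outside all the sets $C_t(A)$. Its window consists of the same slots in all three inputs, and it avoids every $C_{t-1}(A)$. The states in the window agree by claim 1.

Next consider a slot of $y$ in $C_t(A)$. Its window extends at most $w(t+1)$ fixed slots from $A$. Fixed words have length at least $2wL\ge w(t+1)+w(t-1)$, so the window avoids $C_{t-1}(A')$ for every other segment $A'$. It therefore has the same slots and states in $y$ as in $x^A$.

Each $\mu_r$ is the minimum of three parts: over the slots before the window, in the window, and after the window. All three agree in the runs being compared. Hence the estimates agree, and so do the new states. This proves the claim. In particular, the sampled runs on $x$ and $y$ give the same answer.

**Step 4: counting.** If $(\sigma,j)$ is sensitive, fix a hybrid $y$ that witnesses it. By Step 1, the sampled answers on $x(\sigma)$ and $y$ differ with probability at least $1-4/n$. By Step 3,

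$$\mathbf 1[(\sigma,j)\text{ is sensitive}]\le\Pr[j\text{ exposed at }\sigma]+\Pr[j\text{ exposed at }\sigma^{\oplus j}]+4/n.$$

Sum over $j$ and average over $\sigma$. Since $\sigma^{\oplus j}$ is also uniform, the total is at most $2R+4\le N$.

**Boolean programs.** Use the exact run, and call a slot a record if it is among the first $\theta$ or the last $\theta$ occurrences of its state on entering some layer. A run has at most $2\theta|Z|L$ records.

Suppose the cone of $j$ contains no record of $x$ or $x'$. Under the induction hypothesis, each cone slot of $x$, $x'$ or $y$ is then both preceded and followed by $\theta$ occurrences of its state outside the cone. So the capped counts on any initial or final interval are determined by the slots outside the cone. This replaces the treatment of terms outside the window in Step 3, and the rest of that step is unchanged. Step 4, without its error term, gives $4\theta|Z|L$. ∎

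### A.4 Languages with Few Critical Deletions

Fix a language $K$ over a finite alphabet $\Sigma$. A set of positions in a word is *critical* if deleting those letters changes membership in $K$. A letter is critical if its position alone is. Let $b(m)$ be the largest number of pairwise disjoint critical sets in a word of length at most $m$.

**Lemma 2.** *If $b(m)=o(m)$, then $K$ is regular.*

*Proof.* For Steps 1 and 2, fix a nonempty $\Gamma\subseteq\Sigma$, and let $v$ be a word listing the letters of $\Gamma$.

**Step 1: a short word between two long runs has no effect.** Choose $\ell_0\ge1$ so that $b(4r|v|)<r$ for all $r\ge\ell_0$. Let $\ell\ge\ell_0$, and let $\alpha,\beta\in\Sigma^*$ and $z\in\Gamma^*$ satisfy $|\alpha z\beta|\le\ell$. We claim that

$$\alpha v^\ell zv^\ell\beta\in K\iff\alpha v^{2\ell}\beta\in K. \tag{2}$$

Write $x_z(i,j)=\alpha v^izv^j\beta$. Call $(i,j)$ *balanced* if $r=\min(i,j)\ge\ell$ and $\max(i,j)\le2r$. In that case $|x_z(i,j)|\le4r|v|$.

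Deleting one copy of $v$ from either run preserves membership. Otherwise every copy in that run would be a critical set, giving at least $r$ disjoint ones. Repeatedly decreasing the larger coordinate leads from any balanced pair to $(\ell,\ell)$ through balanced pairs. So membership of $x_z(i,j)$ has a single value $\chi(z)$ on all balanced pairs.

Suppose $\chi(z)$ differs from its value at the empty word, and let $t=|z|$. The word $z$ is a subsequence of $v^t$. For $r\ge\ell$, choose $\lfloor r/t\rfloor$ disjoint factors $v^t$ among the middle $r$ copies of $v$ in $\alpha v^{3r}\beta$. Reducing any one of them to $z$ yields some $x_z(i,j)$ with $i,j\in[r,2r]$, and so changes membership. As $r\to\infty$, this gives $\Omega(r)$ disjoint critical sets in a word of length $O(r)$, a contradiction. This proves (2).

**Step 2: critical letters cannot lie deep inside a factor.** We claim there is $k$ such that no word has a factor $\pi a\pi'\in\Gamma^*$ in which $a$ is a critical letter of the word, and both $\pi$ and $\pi'$ contain $v^k$ as a subsequence.

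We use the following shrinking procedure. Take a word $x$ with a critical letter $a$, and a set $P$ of protected positions that includes $a$. If more than $2b(|x|)$ positions are unprotected, one of them is critical neither in $x$ nor in $x$ with $a$ deleted. Deleting it keeps $a$ critical. Repeat until the number $e$ of unprotected letters satisfies $e\le2b(|P|+e)$. This implies $e=o(|P|)$, uniformly in $x$.

Suppose the claim fails for every $k$. Fix a large $\ell$, and then a much larger $k$. Protect $a$ and the two subsequences $v^k$, and shrink. Only $o(k)$ unprotected letters remain, so each subsequence now contains $v^\ell$ as an uninterrupted factor. All letters between these two factors belong to $\Gamma$.

Now protect only $a$ and these two factors, and shrink again. Fewer than $\ell$ unprotected letters remain. The result has the form

$$\alpha\,v^\ell\,\gamma a\delta\,v^\ell\,\beta,$$

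with $\gamma a\delta\in\Gamma^*$, $|\alpha\gamma a\delta\beta|\le\ell$ and $a$ critical. This contradicts (2), applied to $z=\gamma a\delta$ and to $z=\gamma\delta$.

**Step 3: every word has boundedly many critical letters.** Take $k$ that works in Step 2 for every $\Gamma$, and let $D=2k|\Sigma|+1$. We show by induction on $d$ that a factor using at most $d$ distinct letters contains fewer than $D^d$ critical letters of the word. The case $d=0$ is trivial.

If the statement fails for $d$, cut the factor into $D$ consecutive pieces, each with at least $D^{d-1}$ critical letters. By induction, each piece uses the whole alphabet $\Gamma$ of the factor. Any $|\Sigma|$ consecutive pieces then contain $v$ as a subsequence. A critical letter in the middle piece contradicts Step 2.

**Step 4: regularity.** This step follows the idea of Ehrenfeucht et al. (1981). Let $D'=D^{|\Sigma|}$. For every left quotient of $K$, every word has fewer than $D'$ critical letters.

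Given two quotients, any word of length at least $2D'$ has a letter that is critical for neither. By induction on length, two quotients that agree on words shorter than $2D'$ agree everywhere. So $K$ has finitely many left quotients, and it is regular. ∎

### A.5 Proof of Theorem 3

**(a)** By Fact 1, there are an idempotent $h$ and $x,y,z\in hMh$ such that $g=(xyz)^\omega$ satisfies $gyg\ne g$. Choose nonempty words $\eta,X,Y,W$ representing $h$, $x$, $y$ and $z(xyz)^{\omega-1}$, and let $G=XYW$. There are words $\alpha,\beta$ such that exactly one of $\alpha G\beta$ and $\alpha GYG\beta$ is in $K$.

Let $F=\eta^{2wL}$, and take the template

$$\alpha\,G\,F\ \big([X]\,F\,[Y]\,F\,[W]\,F\big)^m\ G\,\beta.$$

Each bracket is a segment whose versions are the empty word and the word shown. Each of the $m$ repetitions is one group.

The element $h$ is the identity of $hMh$, and $g$ is idempotent. So the part of every $x(\sigma)$ between $\alpha$ and $\beta$ evaluates to $g$. In the hybrid that keeps only $Y$ in group $j$, this part evaluates to $gyg$. Every pair $(\sigma,j)$ is therefore sensitive.

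All hybrids have at most $C_K\,m(wL+1)$ positions, for a constant $C_K\ge1$. Take $m=\lfloor n/(C_K(wL+1))\rfloor$. If $m=0$, the bound follows from $\Phi\ge wL+1$. Otherwise Lemma 1 gives $m\le N$, and so $\Phi\ge c_Kn$.

If $K$ has a neutral letter, replace each empty version by a run of neutral letters of the same length as the other version. The template is then aligned, so the bound holds with absolute positions.

For addition, let $K$ consist of the words over $\{a,b,c\}$ with a factor in $ac^*a$. The letter $c$ is neutral. The language is not shallow, since $(ab)^\omega a(ab)^\omega\in K$ and $(ab)^\omega\notin K$.

Encode $a,b,c$ as the digit pairs $(5,5)$, $(0,0)$ and $(4,5)$. These generate, stop and propagate a carry, respectively. The output digit at an $a$ is $1$ exactly when the nearest earlier letter other than $c$ is an $a$. Keep the input letter in the state, and append one layer in which END tests whether such a position exists. This turns a network for addition into a network for $K$, and changes $\Phi$ by a constant factor.

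**(b)** Let $c$ be the neutral letter, and let $m_n=\lfloor n/(8(wL+1))\rfloor$. Take a word of length at most $m_n$ with disjoint critical sets $P_1,\dots,P_t$.

Replace each letter $a$ in $P_j$ by two segments of group $j$. The first has versions $a$ and $c$, and the second has versions $c$ and $a$. Keep the other letters fixed, and add $c^{2wL}$ to every fixed word. This template is aligned and has at most $n$ positions.

Every $x(\sigma)$ equals the original word up to neutral letters. The hybrid that chooses $c$ throughout group $j$ deletes $P_j$. So all pairs are sensitive, and Lemma 1 gives $t\le N$. Hence

$$b(m_n)=O\big(\Phi/(wL+1)\big).$$

Since $wL+1\le\Phi=o(n)$, we have $m_n\to\infty$ and $b(m_n)=o(m_n)$. Since $wL$ is nondecreasing, $m_{n+1}\le m_n+1$, so $m_n$ takes every large integer value. Thus $b(m)=o(m)$. By Lemma 2, $K$ is regular, and by part (a) it is shallow.

**(c)** The first and last $2wL$ input bits contribute at most $4wL$. Split the other positions into residue classes modulo $2wL+1$.

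Fix a class and all the bits outside it. This gives an aligned template in which every bit of the class is its own group. Apply Lemma 1, average over the fixed bits, and sum over the classes. The total is at most $4wL+(2wL+1)N=O(\Phi)$. ∎

*Remark.* Padding tokens can be added to the last fixed word of an aligned template. They affect the bound only through $\kappa$ and $\log^2n$. For a finite state set, polynomial padding therefore changes only the constants.

### A.6 Proofs of Theorems 1, 2 and 4

The upper bounds are proved in Appendix B.

**Theorem 1.** A stable program has constant $w$, $H$ and $\epsilon$, and has $\kappa=O(\log n)$ by Proposition 1. Running it for $L(n)$ layers gives $\Phi=O(L(n)^2\log^3n)$, and $L(n)$ is nondecreasing. Parts (c) and (d) follow from Theorem 3(a) and 3(b). ∎

**Theorem 4.** Proposition 1 gives $\kappa\le2^B(1+\ln n)$. Apply Theorem 3(a). ∎

**Theorem 2.** If $K$ is not shallow, apply the Boolean case of Lemma 1 to the template of Theorem 3(a). This gives $n=O(L(n)^2)$.

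Now suppose $K$ is not star-free. By Fact 2, there are words $\alpha,\beta$ and a nonempty word $v$ such that $\alpha v^k\beta$ and $\alpha v^{k+1}\beta$ differ in membership whenever $k$ is a positive multiple of $\omega$.

Let $c=w+\theta$. Consider a sequence of states $XY^rW$ with $Y$ nonempty and $r\ge2c$. We claim that one layer maps it to $X'(Y')^{r-2c}W'$, where $|Y'|=|Y|$ and $X',Y',W'$ do not depend on $r$.

A position in the prefix $XY^c$ has at least $c$ whole copies of $Y$ to its right. Its window does not reach $W$, and at least $\theta$ whole copies of $Y$ lie beyond the window. So its window and capped counts do not depend on $r$. The same holds for the suffix $Y^cW$. For a position in the remaining copies, the argument applies on both sides, so its new state depends only on its offset in $Y$. This proves the claim.

By induction, the state of END after $t$ layers on $\alpha v^k\beta$ is the same for all $k\ge2ct$. Choose a multiple $k=\Theta(n)$ of $\omega$ such that both inputs above have at most $n$ positions. The program must distinguish them, so $L(n)>k/(2c)=\Omega(n)$. ∎

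## B Program Details

### B.1 Basic Operations

Each position holds finitely many finite-valued variables, including a copy of a shared program counter. A Boolean variable represents a set $A$ of positions. The following operations take $O(1)$ layers:

- reading the variables of a neighbor;
- testing whether $A$ has a member to the left, to the right, or anywhere.

Both only ask whether certain sums are zero. They are therefore Boolean, and unaffected by relative errors below one. In ALTA, a test is a head that selects $A$ together with a marker, with value $1$ on $A$ and $0$ on the marker. Its output is either $0$ or at least $1/2$, so it tolerates additive error as well.

All positions get the same result from a global test, so they can branch and loop together. In $O(1)$ layers they can also mark the leftmost member of a set, mark the interval between two marked positions, or broadcast a variable from a marked position.

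A shallow formula is evaluated one operator at a time, which proves Theorem 1(a). Passing the state of an automaton one position per layer recognizes any regular language with a Boolean program in $O(n)$ layers.

### B.2 Star-Free Languages and Addition

In the *latch* problem, some positions, including both markers, are marked and hold a bit. Every position must find the bit of the nearest mark at or before it. Initially only the marks are resolved, and the unresolved positions form intervals.

```
while some position is unresolved:
    each unresolved position with a resolved left neighbor copies its bit
    the leftmost unresolved interval receives the bit just before it
```

Each round takes $O(1)$ layers and shortens every interval by at least one. After $\lceil\sqrt n\rceil$ rounds, only intervals that were initially longer than $\sqrt n$ remain. There are fewer than $\sqrt n$ of them, and each further round removes one. So a Boolean program solves the latch problem in $O(\sqrt n)$ layers.

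The formula "$\varphi$ since $\psi$" holds at $i$ exactly when the nearest earlier position satisfying $\psi\lor\neg\varphi$ exists and satisfies $\psi$. This is one latch, with bit $0$ at START, followed by a shift. By Fact 2, every star-free language takes $O(\sqrt n)$ layers. This completes the proof of Theorem 2.

Addition is also one latch. Mark the columns whose digits do not sum to $9$, and give each the carry it produces.

### B.3 All Regular Languages

We compute the product in $M$ of every prefix of the input. Number the letters from $1$.

**Phase 1: cut the input into blocks.** The program maintains a covered prefix $[1,p]$ and a *ruler* $[1,t]$ with $t\le p$, both stored as sets. Initially $p=t=1$, and the first block is $\{1\}$.

In each round, every uncovered position $i$ attends uniformly to the positions $j\le i$ that are in the ruler or uncovered. The value is $1$ on the ruler and $0$ elsewhere, so the exact average is

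$$\frac{t}{t+(i-p)}.$$

Position $i$ raises a flag if its computed average is below $1/2$. The next block ends at the leftmost flag, or at the last letter if there is no flag. The ruler then grows by one position.

Suppose the average has additive error at most $1/10$, which holds when $\epsilon=1/25$. Then no position with $i-p<2t/3$ raises a flag, and every position with $i-p>3t/2$ does. The new block has length at most $3t/2+1$. It also has length at least $2t/3$, unless it is the last block.

Blocks are nonempty, so the invariant $t\le p$ is preserved. After $T$ nonfinal rounds, at least $T^2/3$ letters are covered. The phase therefore takes $O(\sqrt n)$ layers and produces $O(\sqrt n)$ blocks, each of length $O(\sqrt n)$.

**Phase 2: multiply within blocks.** All blocks compute their own prefix products in parallel, advancing one position per round. A global test detects completion.

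**Phase 3: combine the blocks.** All positions hold a running product, initially an identity adjoined to $M$. In each round, the positions of the leftmost unfinished block multiply their local prefix products by it on the left. The last position of that block then broadcasts its result as the new running product.

Phases 2 and 3 each take $O(\sqrt n)$ layers. Numerical errors can move the block boundaries, but they cannot change the answer. This proves Theorem 1(b).

### B.4 Trading Bits for Layers

Let $1\le q\le n$. Divide the positions into at most $q$ *regions* of length at most $\lceil n/q\rceil$. Divide each region into $O(\sqrt{n/q})$ blocks of length $O(\sqrt{n/q})$. The positional encoding supplies the region number and marks the block boundaries.

Run Phases 2 and 3 in all regions at once. Within Phase 3, each position attends only to its own region when selecting a block or receiving a broadcast. After $O(\sqrt{n/q})$ layers, each position of region $\rho$ knows its prefix product within the region, and the product $\pi_\rho$ of the whole region.

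For $t=0,\dots,\lceil\log_2q\rceil-1$, replace $\pi_\rho$ by $\pi_{\rho-2^t}\pi_\rho$ whenever region $\rho-2^t$ exists. Afterwards, $\pi_\rho$ is the product of all regions up to $\rho$. Reading $\pi_{\rho-1}$ gives every position its full prefix product. For addition, prefix products of the carry automaton determine the output digits.

This network uses $O(1)$ sums per layer and tests only whether they are zero. It has $O(\sqrt{n/q}+\log q)$ layers. A state consists of a region number, the counter $t$ and $O(1)$ further bits, so there are $O(q\log(2q))$ states. Taking $q$ to be a small constant times $2^B/B$ proves the upper bound of Theorem 4. ∎
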